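\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{Fault-tolerant Reduce and Allreduce operations for big messages:\\
the cost of excluding mixed states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ processes holds a vector of $L$ words. Up to $f$ of them crash,
$1\le f\le n-2$, and the vector of a crashed process must enter the result
completely or not at all. In the synchronous one-port model with start-up time
$\alpha$ and time $\beta$ per word, deterministic reduce and allreduce take time
$\Theta\bigl(\alpha(f+\log n)+\beta L(1+\log\frac{n}{n-f})\bigr)$, provided that
$L\ge f^2$ or $\alpha\ge\beta f$. The upper bound holds for every associative and
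commutative coordinatewise operation. The lower bound holds for summation in a
prime field of order greater than $n$, and allows arbitrary coding.
\end{abstract}

\section{Introduction}

Parallel programs often combine one vector from every process into a single
vector. The operation is called reduce if one process needs the result, and
allreduce if all of them do. In applications such as distributed training the
vectors are long, and there are enough processes for crashes to be common.

K\"uttler and H\"artig~\cite{kh} specify what these operations should do when a
process crashes while they run. Its input may be counted or ignored, but there
must be no \emph{mixed state} in between. Their algorithms are meant for small
messages. To tolerate $f$ failures, a process first sends its whole input to
$f$ others.

For big messages the specification conflicts with pipelining. Suppose that $a$
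streams its vector to $b$, which adds its own vector and streams the sum to the
root. If $a$ crashes just before the end, the last words of its input are lost.
So all of its input has to be ignored, and what the root has received is
useless. Starting over after each failure is correct, but like replication it
multiplies the time by about $f+1$.

This document determines how much of that cost is necessary. There are $n$
processes, at most $f$ failures with $1\le f\le n-2$, and vectors of $L$ words.
A word is an element of a prime field of order $q>n$. Algorithms are
deterministic and synchronous. A process sends one message and receives one
message at a time, and a message of $\ell$ words takes time $\alpha+\beta\ell$.
Upper bounds hold for every associative and commutative coordinatewise operation
unless stated otherwise. Lower bounds are for summation, and place no
restriction on the content of messages.

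The main result (Theorem~\ref{thm:main}) is that both operations take time
\begin{equation}\label{eq:main}
\Theta\Bigl(\alpha\,(f+\log n)+\beta L\Bigl(1+\log\frac{n}{n-f}\Bigr)\Bigr)
\end{equation}
if $L\ge f^2$ or $\alpha\ge\beta f$. Outside this range the upper bound has an
additional term $O(\beta f^2)$. Three further results describe the term in $L$.

\begin{itemize}
\item \emph{A small constant fraction of failures adds almost no bandwidth to
  allreduce.} For each $\varepsilon>0$ and sufficiently small $f/n$, time
  $(2+\varepsilon)\beta L+O_\varepsilon(\alpha(f+\log n)+\beta f^2)$ suffices
  (Theorem~\ref{thm:upper}). The ring algorithm tolerates no failure and has the
  term $(2-2/n)\beta L$.

\item \emph{One failure nearly doubles the cost of reduce.} Consider summation,
  $L\to\infty$, and algorithms whose schedule does not depend on the input
  values. Without failures the coefficient of $\beta L$ for reduce is $1$. For
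  both operations it is exactly $2-\frac1{n-1}$ if $f=1$, and it is
  $2+f/n+O(f^2/n^2+1/n)$ if $f\le n/2$ (Theorem~\ref{thm:const}). For arbitrary
  schedules the lower bounds are divided by $1+\log_q(en)$, which tends to $1$
  as the word size grows.

\item \emph{Both the doubling and the logarithm are caused by excluding mixed
  states.} If a failed process may be counted in some coordinates and ignored in
  others, the coefficient as $L\to\infty$ is at most $1$ for reduce and at most
  $2$ for allreduce, for every $f$ (Theorem~\ref{thm:batches}). Without mixed
  states it is $\Theta(\log n)$ at $f=n-2$.
\end{itemize}

\section{Related work}

Correction phases were developed for broadcast, see~\cite{gossip}, and were
carried over to reduce in~\cite{kh}. The semantics used here are taken
from~\cite{kh}. So is the plan of an up-correction phase in small groups,
followed by disjoint fault-agnostic trees. In that algorithm a typical process
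sends $f+1$ whole vectors.

Without failures, pipelined trees perform reduce in time
$(1+o(1))\beta L$~\cite{sst}, and the ring performs allreduce in time
$(2-2/n+o(1))\beta L$~\cite{py}. Recent work treats general
networks~\cite{yang} and degraded links~\cite{chen}, where no input is ever lost.
Systems that survive process failures use replication~\cite{zc} or rebuild their
communication structure~\cite{hoplite,ftar}.

The closest algorithm is SwiftAgg+ by Jahani-Nezhad, Maddah-Ali, Li and
Caire~\cite{swift}, a scheme for secure aggregation. Its users exchange coded
shares in groups, add them, and send the sums along parallel trees. The same
layout is used below. There are two differences. In~\cite{swift} a user that
drops out stays silent during the protocol, so partly transmitted inputs do not
arise. Moreover, shares are added in coded form, which requires a linear
operation. For an operation such as the maximum, the work of failed processes
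has to be redone by others, who can fail in turn. Reassigning such work is known
to need an unbounded number of rounds, see~\cite{fg}. Here it is done in
committees of geometrically decreasing size, which keeps the number of start-ups
linear in $f$. Data moves between the committees by encoding shares a second
time. That technique is known from secure computation~\cite{bgw} and from
Spielman's fault-tolerant computation~\cite{spielman}.

Chlebus, Kowalski and Olkowski~\cite{cko} prove that consensus, gossiping and
checkpointing need $\Omega(f+\log n)$ single-port rounds. The term in $\alpha$
in~\eqref{eq:main} is the analogue of their bound. Cut-set bounds for aggregation
with dropouts show that each user must send $L$ words~\cite{zs,swift}. They do
not say whether these transmissions can overlap with the delivery of the result,
or how often they have to be repeated. The lower bounds in
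Section~\ref{sec:lower} answer these two questions. Their tools are standard:
information densities, and the chain-rule proof of Shearer's
inequality~\cite{cgfs}.

\section{Failures}

Processes are numbered $0,\dots,n-1$. They know $n$, $f$ and $L\ge2$, and start
at the same time. Time is divided into slots of length $\beta$, and $\alpha$ is
a positive multiple of $\beta$. Local computation is free.

A message consists of $\ell\ge1$ words, which are fixed when it is started.
After the start-up time $\alpha$, one word arrives per slot. The receiver sees
the words, their sender and their slots, and nothing else. In every execution
with at most $f$ failures, a process must have at most one outgoing and one
incoming message in progress at any time. This includes the start-up time.

Failures are crashes, and they occur between slots. A message in progress ends
when its sender crashes. A sender is not told that its receiver has crashed. The
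network is reliable. The time of an algorithm is the worst case over all inputs
and all patterns of at most $f$ failures.

An algorithm has a \emph{data-independent schedule} if the failures alone
determine in which slots words travel between which processes. All algorithms
in this document have this property. They discard incomplete messages.

\section{Reduce}

The root is process $0$, and the input of process $p$ is $x_p$. The reduction
function $\oplus$ is an associative and commutative operation on some set of
words, applied in each coordinate. It need not be related to the field
$\mathbb F_q$. \emph{Summation} is the case in which $\oplus$ is addition in
$\mathbb F_q$.

\subsection{Semantics}

If the root does not fail, it delivers a vector $z$, and there is a set $A$ of
processes such that:
\begin{enumerate}
\item $A$ contains all non-failed processes.
\item $z=\bigoplus_{p\in A}x_p$.
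\end{enumerate}
Mixed states are excluded because one set $A$ serves all $L$ coordinates.

\subsection{Up-Correction}

Three primitives are used.

An \emph{exchange} lets each of $c$ processes send $\ell$ words to each of the
others. In step $t=1,\dots,c-1$, member $i$ sends to member $i+t\bmod c$. This
takes time $(c-1)(\alpha+\beta\ell)$.

A \emph{roll call} returns the same set to all members that are active at its
end. The set contains all of these members, and only members that were active at
its start. It is implemented in Section~\ref{sec:roll}.

The code $\RS(c,d)$ is a systematic Reed--Solomon code over $\mathbb F_q$. A
string is cut into $d$ \emph{blocks} of equal length, which are mapped linearly,
position by position, to $c$ \emph{shares} of that length. For $j<d$, share $j$ is
block $j$. Any $d$ shares determine the string.

Shares can be \emph{converted} to a second code $\RS(c',d')$. Each holder
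encodes its share with the second code and sends the $t$-th new share to
receiver $t$. The two linear maps commute. So from any $d$ of these messages,
receiver $t$ decodes the $t$-th $\RS(c',d')$-share of every original block. It
may keep these only for a set $M$ of blocks. Their concatenation is the $t$-th
share of a fixed rearrangement of the blocks in $M$.

Let $F$ and $s\ge16$ be powers of two, and put
\[
u=sF,\qquad k=s^2F .
\]
A \emph{group} has at least $k$ and fewer than $2k$ members. Its members
$0,\dots,k-1$ form the \emph{core}, which is divided into $s$ \emph{classes} of
$u$ consecutive members. Let $N$ be the least multiple of $s^2k$ with
$(k-F)N\ge L$. Inputs are padded to $k-F$ blocks of length $N$. Block $j$ belongs
to the class of member $j$. The purpose of up-correction is that almost every
core member learns the reduced value of its group on all blocks of its class.

\medskip\noindent\textbf{Algorithm 1: Up-correction in one group.}
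\begin{enumerate}
\item[U1.] Each member $p$ sends share $j$ of $x_p$ under $\RS(k,k-F)$ to core
  member $j$, for all $j$. A roll call returns $A$. The \emph{value of the group}
  is $y=\bigoplus_{p\in A}x_p$.
\item[U2.] Each core member $j<k-F$ computes block $j$ of $y$ and sends it to its
  class. A roll call follows. Let $M$ be the set of $j<k-F$ that are missing
  from its result. It is filled up to size $F$ with the smallest other block
  numbers.
\item[U3.] Each member $p$ encodes each block of $x_p$ in $M$ with $\RS(k,k/2)$,
  and sends the $t$-th shares to core member $t$, for all $t$. A roll call
  returns $A'$. For the at most $F$ inputs $x_p$ with $p\in A\setminus A'$, the
  core obtains the same shares by converting those of U1.
\item[U4.] The core executes Algorithm 2.
\end{enumerate}

The \emph{committees} are the core, its two halves, their halves, and so on down
to size $4$. Put $N_c=2FNc/k^2$, which is a multiple of $c$. A committee of size
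$c$ numbers its members from $0$. It starts with a common list $U$ of $(c/2)N_c$
coordinates, and member $j$ holds share $j$ of $x_p|_U$ under $\RS(c,c/2)$ for
every $p\in A$. For the core, $U$ consists of the blocks in $M$.

\medskip\noindent\textbf{Algorithm 2: Completion in a committee of size $c$.}
\begin{enumerate}
\item[C1.] Each member $j<c/2$ computes block $j$ of $y|_U$ and sends it to the
  committee. If $c=4$, the algorithm ends.
\item[C2.] A roll call is held in the committee. Let $M'$ be the set of $j<c/2$
  that are missing from its result, filled up to size $c/8$ as in U2.
\item[C3.] For all $p\in A$ the shares are converted to $\RS(c/2,c/4)$. Member
  $t$ of each half acts as receiver $t$. Only the blocks in $M'$ are kept.
\item[C4.] Both halves execute Algorithm 2, in parallel.
\end{enumerate}
The new shares have length $(c/8)\cdot N_c/(c/4)=N_{c/2}$, as required. Thus each
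half receives \emph{all} the unfinished work, and the amount of data per member
is halved nevertheless.

A process \emph{withdraws} if it receives too few messages for a conversion, if
one of $M$, $A\setminus A'$ and $M'$ exceeds its stated size, or if it lacks one
of the two blocks at $c=4$. It is then inactive for the rest of up-correction, and
ends that phase without a value.

\subsection{Algorithm}

Let $n\ge k$. The processes are divided as evenly as possible into
$m=\lfloor n/k\rfloor$ groups. Let $g<2k$ be the largest group size. All groups
use the same timetable, with room for the largest possible messages. A
\emph{pass} consists of three phases.

\medskip\noindent\textbf{Algorithm 3: One pass.}
\begin{enumerate}
\item \emph{Up-correction.} Every group executes Algorithm 1.
\item \emph{Tree phase.} \emph{Column} $j$ consists of core member $j$ of every
  group. It reduces the blocks of its class up a balanced binary tree, and sends
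  the result down the same tree. Both directions are pipelined with
  $\lceil\log_2m\rceil+1$ segments. A process that has no value, or that misses a
  segment, stays silent for the rest of the phase and obtains no result.
\item \emph{Down-correction.} A core member with a result pads it and encodes it
  with $\RS(u,u-8F)$. If it is the $i$-th member of its class, it sends share $i$
  to its whole group. A process that receives $u-8F$ shares from every class
  decodes the entire vector.
\end{enumerate}

For reduce, $F$ is the least power of two with $F\ge f$, and the root delivers
what it has decoded. The case $n<k$ is covered by the allreduce algorithm in
Section~\ref{sec:alldesc}.

\subsection{Failure information}\label{sec:roll}

A roll call among members $0,\dots,c-1$ begins with an exchange in which each
member \emph{answers} by sending one word to everybody. Each member forms the set
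of those from which it has an answer, counting its own. Rotating coordinators
then make the sets equal. For all $i<j$, member $i$ sends its current set to
member $j$ in step $i+j$. A member replaces its set by every set it receives.

A member can also take part without answering. This is used once, in
Section~\ref{sec:alldesc}.

\subsection{Properties}

\begin{lemma}\label{lem:roll}
A roll call takes time $O(\alpha c+\beta c^2)$. All members that are active at
its end hold the same set. It contains those of them that answered, and only
members that answered.
\end{lemma}
\begin{proof}
There are fewer than $3c$ steps, with messages of at most $c$ words. In each
step a member sends at most once and receives at most once. Every set in
circulation was formed by a member that completed the exchange, which gives the
last statement.

Let $i^*$ be the least member that is active at the end. Member $j$ receives its
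last set in step $2j-1$ and sends its first in step $2j+1$. An active $j>i^*$
receives the set of $i^*$, and after that only sets from members between $i^*$
and $j$. By induction on $j$, these all equal the set of $i^*$.
\end{proof}

\begin{lemma}\label{lem:up}
A core member that completes up-correction without withdrawing knows $y$ on all
blocks of its class. If $\varphi\le F$ members of the group fail before the end
of the pass, then all but at most $8\varphi$ core members neither fail in this
time nor withdraw.
\end{lemma}
\begin{proof}
A member that is listed by a roll call has completed all its earlier messages.
So after U1 every active core member holds its share of $x_p$ for every $p\in A$.
The code is systematic, so member $j<k-F$ holds block $j$ of these inputs in
plain form and can apply $\oplus$. After U2 an active core member knows the
blocks of its class outside $M$. Step U3 establishes the starting condition of
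Algorithm 2 for the core.

In the same way, after C2 an active member knows $y|_U$ outside the blocks in
$M'$, and C3 establishes the starting condition for exactly these blocks. A
member that does not withdraw at $c=4$ therefore knows $y$ on all blocks in $M$.
This proves the first statement, for any number of failures.

If $\varphi\le F$, nobody withdraws in U1--U3. Call a committee of size $c$
\emph{overloaded} if more than $c/8$ of its members fail before the end of the
pass. Suppose that a committee is not overloaded and that none of its members has
withdrawn earlier. Then at most $c/8$ blocks are missing in C2, and at least
$7c/8$ members send in C3, so nobody withdraws in this committee. If $c=4$, none
of its members fails either.

By induction, a core member that lies in no overloaded committee neither fails
nor withdraws. The maximal overloaded committees are disjoint, so together they
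have at most $8\varphi$ members.
\end{proof}

\begin{theorem}\label{thm:pass}
Let every group have a non-failed member, and let $z$ be the reduction of the
values of all groups. Every vector decoded in a pass equals $z$. If at most $F$
processes fail before the end of the pass, every process that is alive at its end
decodes $z$. The pass takes time
\[
\frac gk\Bigl(2+O\Bigl(\frac1s\Bigr)\Bigr)\beta L
+O\bigl(\alpha(k+\log n)+\beta s^2k^2\bigr).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:up}, every value that enters a column is correct. So every
result obtained in the tree phase is the part of $z$ that belongs to the class of
the column. This gives the first statement.

Let at most $F$ processes fail. Summing Lemma~\ref{lem:up} over the groups shows
that all but $8F$ columns have no member that fails or withdraws. Each class has
at least $u-8F$ such columns. They supply enough shares in every group.

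For the time, first count the slots that carry data. Step U1 uses at most $gN$
and step U2 at most $uN$. Each of the two exchanges in U3 has messages of at
most $2FN/k$ words, and uses at most $4FN$ slots. In a committee of size $c$, C1
uses at most $cN_c$ slots. The messages in C3 have at most $2k\cdot4N_c/c$ words,
so C3 uses at most $8kN_c$ slots. All levels of Algorithm 2 together use at most
$18kN_k=36FN$. The tree phase takes time $O(\alpha\log n+\beta uN)$.
Down-correction uses at most $g\lceil N/(1-8/s)\rceil$ slots.

The committee sizes decrease geometrically. So all roll calls, and all start-ups
outside the tree phase, take time $O(\alpha k+\beta k^2)$. The bound follows from
$u=k/s$ and $kN\le L/(1-s^{-2})+s^2k^2$.
\end{proof}

The sets $A$ of the groups are disjoint and together contain all non-failed
processes. Hence $z$ satisfies the semantics.

\subsection{Lower bounds}\label{sec:lower}

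Fix any deterministic algorithm for reduce with summation. The root never fails
in the executions below. Write $P=\{1,\dots,n-1\}$ and $S^+=S\cup\{0\}$. Braces
around single processes are omitted.

\begin{theorem}\label{thm:latency}
The algorithm takes time $\Omega(\alpha(f+\log n)+\beta L)$.
\end{theorem}
\begin{proof}
Crash the first $f$ processes that send to the root, each at the end of its
start-up time. These start-ups do not overlap, so the root receives nothing until
time $(f+1)\alpha$. Let its own input be zero. It must deliver zero if all other
inputs are zero. It must deliver a nonzero vector if they all equal
$(1,\dots,1)$, because $q>n$ and some process in $P$ survives. So it cannot have
delivered by then.

Without failures, the algorithm computes the OR of $n$ bits. In a window of
length $\alpha$, at most one message from each process and at most one to each
process is started. Its content depends only on the sender's input and on
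messages started in earlier windows. So a window can be simulated by $O(1)$ steps
of a concurrent-read exclusive-write PRAM. Cook, Dwork and Reischuk~\cite{cdr}
show that such a machine needs $\Omega(\log n)$ steps for OR, even with unbounded
cells and unbounded local computation.

Finally, for a fixed $x_0$ the root must distinguish $q^L$ results. In each slot
it observes one of at most $nq\le q^2$ events, so it needs $L/2$ slots.
\end{proof}

The remaining bounds rest on one observation: a process can be counted only if
the others together know all of its input. The algorithm may choose its schedule,
and the set $A$, depending on the inputs. For this reason knowledge is measured
at one input rather than on average.

Time is now counted in slots, and only the first $nL$ slots are considered. A
\emph{pattern} states which processes of $P$ fail after which of these slots.
The algorithm is extended to patterns with more than $f$ failures in any way in
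which a process sends one message at a time. If several words then reach a
process in one slot, only the word of the least sender arrives.

Let $X_0,\dots,X_{n-1}$ be independent uniform inputs, and write
$\Sigma_A=\sum_{p\in A}X_p$. For a given pattern, let $Y_{ij}(t)$ be the word that
arrives from $i$ at $j$ in slot $t$, or $\bot$ if there is none. The \emph{view}
$W_S(t)$ of a set $S$ consists of the inputs of its members and of all
$Y_{ij}(t')$ with $j\in S$ and $t'\le t$. The \emph{traffic} $Y_S(t,t')$ lists the
variables $Y_{ij}(t'')$ with $t<t''\le t'$, $j\in S$, and $i\notin S$ alive in
slot $t''$. By induction over the slots, $W_S(t')$ and the pair
$(W_S(t),Y_S(t,t'))$ determine each other.

For an input $x$ and functions $U,V$ of the inputs, put
\[
\iota(U\mid V)=-\log_q\Pr\bigl[U=U(x)\bigm|V=V(x)\bigr].
\]
This is nonnegative and satisfies the chain rule
$\iota(U,U'\mid V)=\iota(U\mid V)+\iota(U'\mid U,V)$.

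The \emph{cost} of $Y_{ij}(t)$ at $x$ is $1+\log_qn$ if it is a word, and
$\log_q\frac n{n-1}$ if it is $\bot$. The cost of a list is the sum of the costs
of its entries. In one slot, the variables leaving a process cost at most
\[
\kappa=1+\log_q(en)\le3
\]
in total, and so do the variables entering it.

Call a tuple \emph{basic} if it consists of the inputs of some set, the view of
some set at some time, and some of the sums $\Sigma_{K\setminus p}$, $p\in K$, for
one set $K$. Any of the three parts may be empty.

\begin{lemma}\label{lem:typical}
There are $\lambda=O(n\log L)$, $\lambda\ge1$, and an input $x$ at which the
following hold for all patterns, sets and times, and all basic $U,V,V'$.
\begin{enumerate}
\item[(a)] If $V$ is a function of $V'$, then
  $\iota(U\mid V')\le\iota(U\mid V)+\lambda$.
\item[(b)] For $t\le t'$,
  $\iota(U\mid W_S(t))\le\iota(U\mid W_S(t'))+\cost Y_S(t,t')+\lambda$.
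\item[(c)] If the root has delivered $\sum_{p\in A}x_p$ by slot $T$, and $W_0(T)$
  is a function of $V$, then $\iota(\Sigma_A\mid V)\le\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B,C$ be functions of the inputs, and let $Q(\cdot\mid\cdot)$ be any
conditional distribution. The ratio of $Q(B\mid C)$ to the true conditional
probability has expectation at most $1$. By Markov's inequality,
\begin{equation}\label{eq:gibbs}
\iota(B\mid C)\le-\log_qQ\bigl(B(x)\mid C(x)\bigr)+\lambda
\end{equation}
fails for at most a fraction $q^{-\lambda}$ of the inputs $x$.

For (a), take $B=U$ and $C=V'$, and let $Q$ be the distribution of $U$ given $V$.
For (b), take $B=Y_S(t,t')$ and $C=W_S(t)$. Under $Q$ the entries are independent,
and each is $\bot$ with probability $1-1/n$ and a uniform word otherwise. Then
$-\log_qQ$ is the cost, and the chain rule gives
$\iota(U\mid C)\le\iota(B\mid C)+\iota(U\mid W_S(t'))$. For (c), take
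$B=\Sigma_A$ and $C=V$. Let $Q$ be concentrated on the vector that the root has
delivered by slot $T$, or on zero if there is none.

There are $(nL)^{O(n)}$ choices of patterns, sets and times. Choose $\lambda$ so
that $q^\lambda$ exceeds the number of resulting instances of~\eqref{eq:gibbs}.
Then some $x$ satisfies all of them.
\end{proof}

This input $x$ is used from now on. For disjoint sets $R\subseteq P$ and
$S\ni0$, the \emph{knowledge} of $S$ about $R$ is
\[
J_t(R\mid S)=|R|L-\iota\bigl(X_R\mid W_S(t)\bigr).
\]
It is zero for $t=0$, and it depends on the pattern only up to slot $t$.

\begin{lemma}\label{lem:know}
For every pattern the following hold.
\begin{enumerate}
\item $J_t(R\mid S)\ge-\lambda$. If $R\subseteq R'$ and $S\subseteq S'$, then
  $J_t(R\mid S)\le J_t(R'\mid S')+2\lambda$.
\item There are numbers $a_p\ge0$, $p\in R$, with sum $J_t(R\mid S)+|R|\lambda$,
  such that $J_t(R'\mid S)\le\sum_{p\in R'}a_p$ for all $R'\subseteq R$.
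\item For $t\le t'$, $J_{t'}(R\mid S)\le J_t(R\mid S)+\cost Y_S(t,t')+\lambda$.
\item Let the root deliver the sum over $A$ by slot $T$, where
  $A\setminus S=\{p\}$. If no process outside $S$ is alive in any of the slots
  $t+1,\dots,T$, then $J_t(p\mid S)\ge L-\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
The letters refer to Lemma~\ref{lem:typical}.
\begin{enumerate}
\item By (a) with empty $V$, $\iota(X_R\mid V')\le|R|L+\lambda$ for every $R$ and
  every basic $V'$. This gives the first claim. With the chain rule it also shows
  that enlarging $R$ lowers $J_t$ by at most $\lambda$. By (a), the same is true
  of enlarging $S$.
\item Put $a_p=L+\lambda-\iota(X_p\mid W_S(t),(X_i)_{i\in R,\,i<p})$. It is
  nonnegative as in part 1, and the chain rule gives the sum. Expand
  $J_t(R'\mid S)$ by the chain rule in the same order. By (a), the term of $p$ is
  at most $a_p$.
\item This is (b).
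\item $W_S(t)$ determines $W_0(T)$. Given $W_S(t)$, the variables $X_p$ and
  $\Sigma_A$ determine each other. Apply (c).\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:two}
If the algorithm takes $T$ slots, then
\[
\kappa T\ge\Bigl(2+\frac{f-1}{n-1}-\frac2{n-f}\Bigr)L-O(n\log L).
\]
For $f=1$ the coefficient can be replaced by $2-\frac1{n-1}$. If the schedule is
data-independent, $\kappa$ can be replaced by $1$.
\end{theorem}
\begin{proof}
The plan is to crash $f-1$ processes just before their inputs are known. This
destroys part of what is known about a further process $p$, which is then crashed
as late as possible. The root cannot have prepared for every choice of $p$.

Assume $T\le nL$ and $L>6\lambda$, since otherwise there is nothing to show. Put
$t_1=\lfloor(L-6\lambda)/\kappa\rfloor$. No process fails before the end of slot
$t_1$. By Lemma~\ref{lem:know}(3),
\begin{equation}\label{eq:early}
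J_{t_1}\bigl(i\mid(P\setminus i)^+\bigr)\le L-5\lambda
\qquad\text{for all }i\in P.
\end{equation}
Choose uniformly a set $D\subseteq P$ of size $f-1$ and a process $p$ in
$K=P\setminus D$. Note that $|K|=n-f\ge2$. Put
\[
S=(K\setminus p)^+,\qquad h=J_{t_1}(p\mid S),\qquad
t_2=t_1+\lfloor(L-3\lambda-h)/\kappa\rfloor .
\]
By~\eqref{eq:early} and Lemma~\ref{lem:know}(1), $-\lambda\le h\le L-3\lambda$. So
$t_1\le t_2\le2L/\kappa$. Let $D$ fail after slot $t_1$, and $p$ after slot $t_2$.

\emph{The result is forced.} By~\eqref{eq:early} and Lemma~\ref{lem:know}(4), no
member of $D$ is counted. After slot $t_1$ all traffic into $S$ comes from $p$, so
$J_{t_2}(p\mid S)\le L-2\lambda$. Thus $p$ is not counted either, and the root
delivers the sum over $S$. Moreover $T>t_2$. Otherwise the same argument would
exclude $p$ in the pattern in which only $D$ fails. Write
$Z_p=\Sigma_{K\setminus p}$. Lemma~\ref{lem:typical}(b) and (c) give
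\begin{equation}\label{eq:rest}
\iota\bigl(Z_p\mid W_0(t_2)\bigr)\le\kappa(T-t_2)+2\lambda .
\end{equation}

\emph{The root knows little of the result at $t_2$.} Fix $D$. Let $t^*$ be the
maximum of $t_2$ over $p\in K$, and let $V=W_0(t^*)$ in the pattern in which only
$D$ fails. For every $p$, the view in~\eqref{eq:rest} is a function of $V$. The
linear map from $(X_p)_{p\in K}$ to $(Z_p)_{p\in K}$ has determinant
$\pm(|K|-1)\ne0$ in each coordinate. So the $Z_p$ and $X_0$ are independent and
uniform. By Lemma~\ref{lem:typical}(a), the chain rule, and
Lemma~\ref{lem:typical}(b),
\[
\sum_{p\in K}\iota\bigl(Z_p\mid W_0(t_2)\bigr)
\ge\iota\bigl((Z_p)_{p\in K}\mid V\bigr)-|K|\lambda
\ge|K|L-\kappa t^*-(|K|+1)\lambda .
\]
Together with~\eqref{eq:rest}, this yields
\begin{equation}\label{eq:sum}
\kappa T\ge\E[\kappa t_2]+L-\frac{\E[\kappa t^*]}{n-f}-4\lambda .
\end{equation}

\emph{The time $t_2$ is late.} The set $R=D\cup p$ is a uniform subset of $P$ of
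size $f$, its complement is $S$, and $p$ is uniform in $R$. By
Lemma~\ref{lem:know}(2) and (3),
$\E h\le\frac1f\E\cost Y_S(0,t_1)+2\lambda$. Let $c_{ij}$ be the total cost of
$Y_{ij}(1),\dots,Y_{ij}(t_1)$. Given $i\in R$, another member of $P$ lies in $R$
with probability $\eta=\frac{f-1}{n-2}$. Hence
\[
\frac1f\E\cost Y_S(0,t_1)
=\frac1{n-1}\sum_{i\in P}\Bigl((1-\eta)\sum_{j\ne i}c_{ij}+\eta\,c_{i0}\Bigr)
\le\kappa t_1\Bigl(1-\eta+\frac\eta{n-1}\Bigr)
\le L\,\frac{n-f}{n-1}.
\]
Therefore
$\E[\kappa t_2]\ge2L-\E h-O(\lambda)\ge(1+\frac{f-1}{n-1})L-O(\lambda)$. Insert
this and $\kappa t^*\le2L$ into~\eqref{eq:sum} to obtain the first claim.

For $f=1$, take $t_2=t_1$ instead. Then~\eqref{eq:sum} holds with
$\kappa t^*\le L$.

Only patterns with at most $f$ failures were used. If the schedule is
data-independent, such a pattern determines which $Y_{ij}(t)$ are $\bot$. In the
proof of Lemma~\ref{lem:typical}(b), $Q$ can then be uniform on the remaining
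entries. A word costs $1$ and $\bot$ costs $0$, which gives $\kappa=1$.
\end{proof}

The next theorem shows that the algorithm can be set back many times. The
difficulty is that survivors keep what they have learned, and may have stored it
with any amount of redundancy. The proof therefore follows the knowledge of
random sets of all densities at once.

\begin{theorem}\label{thm:log}
There is a constant $n_0$ such that for $n\ge n_0$ and $L\ge n^{3/2}$ the
algorithm takes more than
\[
\Bigl\lfloor\frac L6\Bigr\rfloor
\Bigl(1+\Bigl\lfloor\log_{64}\frac{n-1}{n-f-1}\Bigr\rfloor\Bigr)
\]
slots.
\end{theorem}
\begin{proof}
Put $\tau=\lfloor L/6\rfloor$, $r=\lfloor\log_{64}\frac{n-1}{n-f-1}\rfloor$ and
$\rho=1/32$. Then $\kappa\tau\le L/2$ and $2^r\le n^{1/6}$. Choose $n_0$ so large
that the assumptions imply $2^r\lambda\le L/200$. A \emph{$\sigma$-sample} of a
set contains each element independently with probability $\sigma$.

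\emph{The failures.} Stage $j=0,\dots,r$ consists of the slots
$j\tau+1,\dots,(j+1)\tau$. Let $K_j\subseteq P$ be the set alive in stage $j$, with
$K_0=P$. At the end $t=(j+1)\tau$ of a stage $j<r$, draw a $\rho$-sample $K_j'$ of
$K_j$, and put
\[
K_{j+1}=\bigl\{p\in K_j':\;
J_t\bigl(p\mid(K_j'\setminus p)^+\bigr)\le L/4\bigr\}.
\]
All other members of $K_j$ fail at that time. By Lemma~\ref{lem:know}(1) and (3),
every outcome satisfies
\begin{equation}\label{eq:unknown}
J_{(j+1)\tau}\bigl(p\mid(K_j\setminus p)^+\bigr)\le\frac L4+\frac L2+3\lambda
<L-\lambda\qquad(0\le j\le r,\ p\in K_j).
\end{equation}
It has to be shown that enough processes survive. Put $n_j=\E|K_j|$. For
$0<\sigma<1$ put
\[
G_j(\sigma)=\E\,J_{(j+1)\tau}\bigl(K_j\setminus S\mid S^+\bigr),
\]
where $S$ is a fresh $\sigma$-sample of $K_j$. The expectations include all
earlier random choices.

\emph{Old knowledge decays.} Fix $K_j$ and the earlier choices. Let
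$t=(j+1)\tau$, and let $S$ be a $\sigma$-sample of $K_j'$. Then $S\cap K_{j+1}$ is
a $\sigma$-sample of $K_{j+1}$, and by Lemma~\ref{lem:know}(1)
\[
J_t\bigl(K_{j+1}\setminus S\mid(S\cap K_{j+1})^+\bigr)
\le J_t\bigl(K_j'\setminus S\mid S^+\bigr)+2\lambda .
\]
The set $S$ is also a $\rho\sigma$-sample of $K_j$. Given $S$, each member of
$K_j\setminus S$ lies in $K_j'$ with probability
$\rho(1-\sigma)/(1-\rho\sigma)\le\rho$. Apply Lemma~\ref{lem:know}(2) with
$R=K_j\setminus S$, and average over all choices. The right side then has
expectation at most $\rho\,(G_j(\rho\sigma)+n_j\lambda)+2\lambda$. During the next
stage, the traffic into a set costs at most $L/2$ per member. By
Lemma~\ref{lem:know}(3),
\begin{equation}\label{eq:rec}
G_{j+1}(\sigma)\le\rho\,G_j(\rho\sigma)+\rho n_j\lambda
+(\sigma n_{j+1}+1)\frac L2+3\lambda .
\end{equation}
In the same way, $G_0(\sigma)\le(\sigma|P|+1)L/2+\lambda$.

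\emph{Few members of the sample are removed.} For $p\in K_j$, the set
$K_j'\setminus p$ is independent of whether $p\in K_j'$. So
$\E|K_j'\setminus K_{j+1}|$ is $\rho/(1-\rho)$ times the expected number of
$p\in K_j\setminus K_j'$ with $J_t(p\mid(K_j')^+)>L/4$. In
Lemma~\ref{lem:know}(2) with $R=K_j\setminus K_j'$, each such $p$ has $a_p>L/4$.
Hence
\begin{equation}\label{eq:surv}
n_{j+1}\ge\rho n_j-\frac{4\rho}{(1-\rho)L}\bigl(G_j(\rho)+n_j\lambda\bigr).
\end{equation}

\emph{Induction.} The claim is that for $0\le j\le r$ and all $\sigma$,
\[
n_j\ge\frac{n-1}{64^j},\qquad
G_j(\sigma)\le\bigl(\sigma L+(2^{j+1}-2)\lambda\bigr)n_j+L .
\]
It holds for $j=0$. Assume it for some $j<r$. Then $n_j\ge64$ and
$2^{j+1}\lambda\le L/200$, so
\[
G_j(\rho)\le\Bigl(\frac1{32}+\frac1{200}+\frac1{64}\Bigr)Ln_j\le\frac{Ln_j}{10}.
\]
Since $\frac{128}{31}(\frac1{10}+\frac1{200})<\frac12$,
inequality~\eqref{eq:surv} gives $n_{j+1}\ge\rho n_j/2=n_j/64$. Now insert the
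claim for $j$ into~\eqref{eq:rec} and use $\rho n_j\le2n_{j+1}$:
\[
G_{j+1}(\sigma)\le
\Bigl(\bigl(2\rho+\tfrac12\bigr)\sigma L+(2^{j+2}-2)\lambda\Bigr)n_{j+1}
+\bigl(\rho+\tfrac12\bigr)L+3\lambda .
\]
This implies the claim for $j+1$.

\emph{Conclusion.} Since $n_r\ge n-f-1$, some outcome has $|K_r|\ge n-f-1\ge1$.
Its pattern has at most $f$ failures. Suppose that the root delivers the sum over
$A$ by slot $(r+1)\tau$. Then $A\cap P$ is not empty, as it contains $K_r$. Put
$K_{r+1}=\emptyset$, and let $j$ be the greatest index with
$A\cap P\subseteq K_j$. Choose $p\in(A\cap P)\setminus K_{j+1}$.
Lemma~\ref{lem:know}(4) applies with $S=(K_j\setminus p)^+$, $t=(j+1)\tau$ and
$T=(r+1)\tau$. It contradicts~\eqref{eq:unknown}.
\end{proof}

\section{Allreduce}

A pass has no distinguished process, and it leaves the result everywhere. So it
already performs allreduce when $f$ is small compared with $n$. This section
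covers the remaining values of $f$, and compares upper and lower bounds.

\subsection{Semantics}

Any $f$ processes may fail, at any time.
\begin{enumerate}
\item All non-failed processes deliver the same vector $z$.
\item $z=\bigoplus_{p\in A}x_p$ for a set $A$ that contains all non-failed
  processes.
\end{enumerate}
An algorithm for allreduce is also one for reduce. Hence the upper bounds below
and the lower bounds of Section~\ref{sec:lower} apply to both operations.

\subsection{Description}\label{sec:alldesc}

Let $s=16$, and let $F$ be the least power of two with $F\ge f$. If $n\ge256F$,
one pass is executed. Otherwise passes are repeated on a shrinking set $K$, which
initially contains all processes.

\medskip\noindent\textbf{Algorithm 4: Allreduce with many failures.}
\begin{enumerate}
\item If $|K|<256$, the members of $K$ exchange their whole inputs. A roll call
  returns $A$. They deliver $\bigoplus_{p\in A}x_p$ and stop.
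\item Otherwise let $k$ be the greatest power of two with $k\le|K|$. A pass is
  executed on the original inputs, with the single group $K$ and with $F=k/256$.
\item A roll call is held in which only the members that have not decoded the
  result answer. If it returns the empty set, all members deliver and stop.
\item An ordinary roll call returns the new set $K$. Continue with step 1.
\end{enumerate}

For fixed $n$ and $L\to\infty$, better constants are obtained by working in
\emph{batches}. The work is cut into $\lceil\sqrt L\rceil$ nearly equal parts.
Each is carried out, without fault tolerance, by the set $K$ that the latest roll
call has returned. Another roll call follows. If it returns $K$, the batch is
complete. Otherwise the batch is repeated with the new set. There are at most $f$
repetitions.

\subsection{Properties}

\begin{theorem}\label{thm:upper}
For every reduction function, allreduce can be performed in time
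\[
O\Bigl(\alpha(f+\log n)+\beta L\Bigl(1+\log\frac n{n-f}\Bigr)+\beta f^2\Bigr).
\]
For every $\varepsilon>0$ there is $\gamma>0$ such that for $f\le\gamma n$ it can
be performed in time
\[
(2+\varepsilon)\beta L+O_\varepsilon\bigl(\alpha(f+\log n)+\beta f^2\bigr).
\]
\end{theorem}
\begin{proof}
If a single pass is executed, Theorem~\ref{thm:pass} gives the first bound.
Otherwise $n<512f$, and Algorithm 4 is used. By Lemma~\ref{lem:roll}, the live
processes always agree on $K$, and $K$ contains all non-failed processes. Step 1
is correct because all members of $A$ have completed the exchange. If step 3
returns the empty set, every live member has decoded a vector. By
Theorem~\ref{thm:pass} these vectors are equal and correct.

If step 3 returns a nonempty set, some member that was alive at the end of the
pass has not decoded. By Theorem~\ref{thm:pass}, more than $k/256>|K|/512$ members
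have then failed. Step 4 removes them. So $|K|$ decreases geometrically. It never
falls below $n-f$, and there are $O(1+\log\frac n{n-f})$ iterations. Each takes
time $O(\beta L+\alpha|K|+\beta|K|^2)$. The last two terms sum to
$O(\alpha n+\beta n^2)=O(\alpha f+\beta f^2)$.

For the second bound, use one pass with a large $s$, and put
$\gamma=1/(2s^3)$. Then $n\ge sk$, so there are at least $s$ groups and
$g\le k+k/s$. The coefficient in Theorem~\ref{thm:pass} becomes $2+O(1/s)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $1\le f\le n-2$, and let $L\ge f^2$ or $\alpha\ge\beta f$. The optimal time of
a deterministic algorithm for reduce with summation, and for allreduce with
summation, is
\[
\Theta\Bigl(\alpha(f+\log n)+\beta L\Bigl(1+\log\frac n{n-f}\Bigr)\Bigr).
\]
The upper bound holds for every reduction function.
\end{theorem}
\begin{proof}
Either assumption absorbs the term $\beta f^2$ of Theorem~\ref{thm:upper}.

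Theorem~\ref{thm:latency} gives the lower bound if $f\le n/2$ or if $n$ is
bounded. So let $f>n/2$, and let $n$ be large. If $L\ge n^{3/2}$,
Theorem~\ref{thm:log} supplies the missing term. If $L<n^{3/2}$, then $L<f^2$, and
hence $\alpha\ge\beta f$. In this case
$\alpha f\ge\beta n^2/4=\Omega(\beta L\log n)$, and Theorem~\ref{thm:latency}
suffices again.
\end{proof}

In the last two theorems $n,f,q,\alpha$ and $\beta$ are fixed, and $L\to\infty$.

\begin{theorem}\label{thm:batches}
Allreduce can be performed in time $(b+o(1))\beta L$, where
\begin{enumerate}
\item $b=2+\frac{f-2}{n-f}$ for summation,
\item $b=2+\frac{5f}{n-f}$ for every reduction function,
\item $b=2$ for every reduction function, if the set $A$ may differ between
  coordinates.
\end{enumerate}
Under the relaxation in part 3, reduce can be performed with $b=1$.
\end{theorem}
\begin{proof}
Start-ups, roll calls, rounding and repeated batches add $o(L)$ to each of the
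times below. Let $d=n-f$. For parts 1 and 2, each process first sends share $j$ of
its input under $\RS(n,d)$ to process $j$, for all $j$. A roll call then returns
$A$. A share has $L/d$ positions, and this step takes $n-1$ slots per position.
The positions are then treated in batches. Throughout, $K\subseteq A$ and
$|K|\ge d$.
\begin{enumerate}
\item Each process adds its shares of the inputs in $A$, and obtains a share of
  their sum. In a batch, each member of $K$ sends this share to the next $d-1$
  members in cyclic order. Then everybody can decode. This gives
  $b=(n-1+d-1)/d$.

\item A member $j<d$ of $K$ can compute block $j$ of the result. Call the other
  blocks orphaned. There are at most $f$ of them. The positions of a batch are
  dealt evenly to owners in $K$. For each position, every member sends the owner
  its own input words in the orphaned blocks, and its share words of the inputs in
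  $A\setminus K$. This exchange takes at most $2f$ slots per position.

  The owner decodes the inputs in $A\setminus K$ at its positions, and computes the
  result there in the orphaned blocks. In a second exchange all members
  distribute what they have computed. This takes at most
  $(|K|-1)(1+f/|K|)\le n+f$ slots per position. So $b=(2n+3f)/d$ suffices.

\item A batch is a set of coordinates. The members of $K$ reduce it along a
  pipelined chain that ends at the least member. For allreduce the result is sent
  back along the chain. Each direction takes $1+o(1)$ slots per
  coordinate.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:const}
Let $T(L)$ be the optimal time of reduce, or of allreduce, with summation, among
deterministic algorithms with a data-independent schedule. Then
\[
2+\frac{f-1}{n-1}-\frac2{n-f}-o(1)\le\frac{T(L)}{\beta L}
\le2+\frac{f-2}{n-f}+o(1).
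\]
For $f\le n/2$ both constants are $2+f/n+O(f^2/n^2+1/n)$. For $f=1$ the ratio tends
to $2-\frac1{n-1}$. For arbitrary schedules, the lower bounds hold after division
by $1+\log_q(en)$.
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:two} with Theorem~\ref{thm:batches}(1).
\end{proof}

The constant in front of the logarithm in~\eqref{eq:main} is not determined here.
It also remains open whether the term $\beta f^2$ can be removed when $L<f^2$ and
$\alpha<\beta f$.

\end{document}
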